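\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\setlist{nosep,leftmargin=2.2em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\F}{\mathfrak f}
\newcommand{\Rzero}{\mathcal R_0}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\Hell}{\mathrm{Hell}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-prevalence posterior limits at every noise level and
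epidemic-threshold rates for a heterogeneous SIS reaction--diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian inference for a heterogeneous
susceptible--infected--susceptible (SIS) reaction--diffusion model with an
initial infection of size $\eps$ and noise of size $\sigma\eps$. For fixed
$\sigma$, known initial densities, and finitely many observations, Duong proved
that the nonlinear posterior is within $O(\eps)$ of its low-prevalence limit in
Hellinger distance. We remove these three restrictions. The distance is
$O(\eps/\sigma)$ on average over any prior, a corresponding bound holds at each
true parameter, and both bounds are attained. We then prove that the posterior
of the principal eigenvalue governing persistence contracts as
$\eps,\sigma\to0$, even when the Hellinger limit fails. One spatially
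aggregated record of prevalence or incidence on a bounded time interval is
enough, with unknown rates, diffusivities, initial densities, and reporting
weight. An error $\delta$ in the record determines the eigenvalue to order
$\delta$ in one dimension, $\delta^\alpha$ in two, and
$\exp(-\alpha\log^{3/4}(1/\delta))$ in three. Lower bounds on every $C^2$ domain
show that these rates are optimal up to the value of $\alpha>0$, and that
$\alpha<1$ is necessary in two dimensions.
\end{abstract}

\noindent\textbf{Key words.} Bayesian inverse problems, SIS epidemic model,
posterior contraction, epidemic threshold, principal eigenvalue, exponential sums

\smallskip
\noindent\textbf{MSC codes.} 62F15, 62G20, 35K57, 35R30, 92D30

\section{Introduction}

Surveillance of a new outbreak often produces a single curve, the number of
reported cases as a function of time. The location of the first cases and the
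fraction that is reported are seldom known. We ask how accurately such a curve
determines whether the infection will persist, and when the inference can be
based on the linearized dynamics.

We work with the SIS system of Allen, Bolker, Lou, and Nevai \cite{ABLN}. If
$\beta$ and $\gamma$ are the transmission and recovery rates and
$q=\beta-\gamma$, the susceptible and infected densities satisfy
\begin{equation}\label{eq:I}
 \partial_tI=d_I\Delta I+qI-\frac{\beta I^2}{S+I}.
\end{equation}
The reproduction number $\Rzero$ exceeds one exactly when the principal Neumann
eigenvalue $\lambda_*$ of $d_I\Delta+q$ is positive.

The closest earlier work is that of Duong \cite{Duong}, who formulated the
Bayesian inverse problem for this system. For a known initial infection
$\eps i_0$, finitely many observations, and noise proportional to $\eps$,
dropping the last term of \eqref{eq:I} changes the posterior by $O(\eps)$ in
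Hellinger distance, uniformly for bounded rescaled data
\cite[Theorem~5.3 and Corollary~5.5]{Duong}. If the noise has size $\sigma\eps$,
the constant supplied by that proof is exponential in $\sigma^{-2}$. The same
paper brackets $\lambda_*$ by growth rates between two times
\cite[Theorem~5.8 and Proposition~A.1]{Duong}. These brackets contain a transient
term that remains when the infection size and the measurement error vanish. Duong
leaves open whether the observations distinguish the two sides of the threshold,
whether the posterior of $\lambda_*$ contracts as the noise decreases, and what
happens with unknown initial densities or cumulative case reports.

General perturbation bounds for posteriors \cite{Stuart,Sprungk} involve the
inverse of a normalizing constant. Averaging over the prior and the data avoids
this factor \cite{CuiZahm}, and a recent use of such averages is
\cite{SchneiderHelin}. At a fixed true parameter, Ogden \cite{Ogden} compares
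exact and approximate posteriors in regular parametric models. Seizilles and
Siebel \cite{SeizillesSiebel} prove contraction of surrogate posteriors with
rescaled Gaussian priors when the model error is at most of the order of the
squared contraction rate. Contraction and Bernstein--von Mises theorems for
parabolic coefficients have been obtained from spatially resolved data
\cite{Kekkonen,Magra}. For a scalar time series, identification of eigenvalues
through a Dirichlet series is classical \cite{Pierce}. Katz, Giordano, and
Batenkov \cite{KGB,KBG} analyse the first-order conditioning of exponential
fitting for reaction--diffusion spectra.

To leading order an aggregated count is an infinite sum
$\sum_ka_ke^{\lambda_kt}$ with $\lambda_1=\lambda_*$. By Weyl's law,
$\lambda_1-\lambda_k$ has order $k^{2/d}$ in dimension $d$. The reciprocals of
these gaps are summable for $d=1$. Their sum diverges logarithmically for $d=2$
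and like a power for $d=3$. This governs how well the transients can imitate a
change in $\lambda_*$, and it produces three different rates.

The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item We extend the low-prevalence posterior limit to every noise level, unknown
initial densities, and observations in a Hilbert space
(Theorem~\ref{thm:limit}). The dependence on $\eps$ and $\sigma$ is sharp
(Proposition~\ref{prop:sharp}).
\item We prove that one limiting count record determines $\lambda_*$, with a
modulus of continuity that is Lipschitz for $d=1$, H\"older for $d=2$, and
$\exp(-\alpha\log^{3/4}(1/\delta))$ for $d=3$ (Theorem~\ref{thm:stability}).
The resulting bracket has no transient term (Corollary~\ref{cor:bracket}).
\item We obtain contraction rates for the nonlinear and limiting posteriors of
$\lambda_*$, for arbitrary priors and with no relation between $\eps$ and
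$\sigma$ (Theorem~\ref{thm:contraction}). The posterior persistence probability
is consistent at every noncritical parameter in the support of the prior
(Corollary~\ref{cor:persistence}).
\item We construct persistent and nonpersistent epidemics with almost identical
records on every $C^2$ domain (Theorem~\ref{thm:lower}). They show that the three
rates are optimal up to the constants in their exponents.
\end{enumerate}

Several tools are borrowed. The passage from prior averages to a fixed parameter
combines the Donsker--Varadhan inequality with Barron's resolvability bound
\cite{Barron}. Annihilating exponentials by a polynomial operator is the idea
behind Prony's method, and our argument for $d=1$ is a version of the moment
method of Fattorini and Russell \cite{FR}. The lower bounds use Minami's
eigenvalue estimate \cite{Minami,CGK}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:forward} collects
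the forward estimates. Section~\ref{sec:bayes} contains two general facts about
Gaussian data. The posterior limit and the stability estimate are proved in
Section~\ref{sec:low}. Section~\ref{sec:threshold} treats contraction and
optimality, and Section~\ref{sec:discussion} discusses the scope of the results.
The appendices contain the two constructions needed for the lower bounds.

\section{Model, parameters, and observations}\label{sec:model}

Fix a bounded domain $\Omega\subset\R^d$ of class $C^2$, with $d\in\{1,2,3\}$,
and times $0\le t_0<T$. Put $\F(s,i)=si/(s+i)$. For $0<\eps\le1$, the densities
solve
\begin{equation}\label{eq:SIS}
\begin{aligned}
 \partial_tS-d_S\Delta S&=-\beta\F(S,I)+\gamma I,&\qquad S(0)&=S_0,\\
 \partial_tI-d_I\Delta I&=\beta\F(S,I)-\gamma I,& I(0)&=\eps i_0,
\end{aligned}
\end{equation}
in $Q_T=\Omega\times(0,T)$, with homogeneous Neumann conditions. Cases are
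reported with a spatial weight $w$. The unknown is
$\theta=(\beta,\gamma,d_S,d_I,S_0,i_0,w)$. It ranges over the closed set
$\Theta\subset C(\overline\Omega)^2\times\R^2\times L^2(\Omega)^3$ given by
\begin{gather*}
 \underline\beta\le\beta\le\overline\beta,\qquad
 \underline\gamma\le\gamma\le\overline\gamma,\qquad
 \underline d\le d_S,d_I\le\overline d,\qquad s_*\le S_0\le s^*,\\
 0\le v\le\overline v\quad\text{and}\quad
 \frac1{|\Omega|}\int_\Omega v\dd x\ge\underline v
 \qquad\text{for }v\in\{i_0,w\}.
\end{gather*}
All bounds are fixed and positive, each lower bound is smaller than its upper
bound, and $\underline v<1<\overline v$. Thus $i_0$ and $w$ may vanish on large
parts of $\Omega$. The prior $\mu_0$ is any Borel probability measure on
$\Theta$. In particular, it may fix the components that are known.

Write $(S_\theta^\eps,I_\theta^\eps)$ for the solution of \eqref{eq:SIS}. Let
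$L_\theta=d_I\Delta+q$ with Neumann conditions, and let
$i_\theta(t)=e^{tL_\theta}i_0$. Given a separable Hilbert space $\HH$ and a
bounded linear operator $\mathcal O:C([0,T];L^2(\Omega))^2\to\HH$, define
\[
 \G_\eps(\theta)=\eps^{-1}\mathcal O\bigl(wI_\theta^\eps,\,
      w\beta\F(S_\theta^\eps,I_\theta^\eps)\bigr),\qquad
 \G_\lin(\theta)=\mathcal O(wi_\theta,\,w\beta i_\theta).
\]
After division by $\eps$, the data are
\begin{equation}\label{eq:data}
 Y=\G_\eps(\theta^\dagger)+\sigma\mathbb W,\qquad\sigma>0,
\end{equation}
where $\theta^\dagger\in\Theta$ and $\mathbb W$ is Gaussian white noise on $\HH$.
Expectation under \eqref{eq:data} is denoted by $\E_{\theta^\dagger}$. The
prevalence and joint experiments of \cite{Duong} correspond to $\sigma=1$, $w=1$,
fixed $(S_0,i_0)$, and $\HH=\R^J$ with the inner product defined by the inverse
noise covariance.

We say that the data \emph{contain a count record} if
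$\HH=L^2(t_0,T)\oplus\HH'$ and the first component of $\mathcal O(f_1,f_2)$ is
$t\mapsto\int_\Omega f_j(t)\dd x$. The record is one of prevalence if $j=1$ and
of incidence if $j=2$. The space $\HH'$ may be trivial. With $\widetilde w=w$ or
$\widetilde w=w\beta$, respectively, the limiting count and its cumulative
version are
\[
 m_\theta(t)=\ip{\widetilde w}{e^{tL_\theta}i_0},\qquad
 \MM_\theta(t)=\int_{t_0}^tm_\theta(s)\dd s .
\]
Supremum norms of cumulative counts are taken over $[t_0,T]$. Positive constants
$c,C$ may change from line to line. They depend only on $\Omega$, $t_0$, $T$,
$\|\mathcal O\|$, and the bounds defining $\Theta$. They do not depend on the
prior, the parameters, $\eps$, or $\sigma$.

\subsection{The epidemic threshold}

The operator $L_\theta$ has eigenvalues
$\lambda_*(\theta)=\lambda_1>\lambda_2\ge\cdots$ and orthonormal eigenfunctions
$\phi_k$, with $\phi_1>0$. The numbers $\Rzero-1$ and $\lambda_*$ have the same
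sign \cite[Lemma~2.3]{ABLN}. To express the rates, let $\alpha>0$ and define, for
$0<\delta\le1$,
\begin{equation}\label{eq:omega}
 \omega_\alpha(\delta)=
 \begin{cases}
  \delta,&d=1,\\
  \delta^\alpha,&d=2,\\
  \exp\bigl(-\alpha\log^{3/4}(1/\delta)\bigr),&d=3.
 \end{cases}
\end{equation}
Set $\omega_\alpha(0)=0$ and $\omega_\alpha(\delta)=1$ for $\delta>1$. This
function is nondecreasing. Multiplying its argument by a constant changes its
value by at most a constant factor.

The next condition is used only for lower bounds. Without it, $\lambda_*$ cannot
take both signs on $\Theta$.

\begin{assumption}\label{ass:overlap}
The interval
$\mathcal J=(\underline\beta,\overline\beta)\cap(\underline\gamma,\overline\gamma)$
is nonempty.
\end{assumption}

\section{Estimates for the forward problem}\label{sec:forward}

\subsection{Uniform linearization}

By \cite[Theorem~3.1]{Duong}, system \eqref{eq:SIS} has a unique nonnegative weak
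solution, and
\begin{equation}\label{eq:apriori}
 I_\theta^\eps\le\eps\overline ve^{\overline\beta T},\qquad
 S_\theta^\eps\ge s_*e^{-\overline\beta T}\qquad\text{in }Q_T .
\end{equation}
The energy estimate in the proof of \cite[Theorem~3.3]{Duong}, with the initial
difference retained in Gronwall's inequality, shows that the solution is a
Lipschitz function of $\theta$ with values in $C([0,T];L^2)^2$. The same estimate
applies to $i_\theta$. Since $\F$ is Lipschitz and all factors are bounded,
$\G_\eps$ and $\G_\lin$ are Lipschitz on $\Theta$. We need the first-order
expansion of \cite[Theorem~5.1]{Duong} uniformly in the initial densities.

\begin{lemma}\label{lem:linear}
The maps $\G_\eps$ and $\G_\lin$ are bounded by $C$, and
$\sup_\Theta\|\G_\eps-\G_\lin\|_\HH\le C\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, the function $p=\beta I/(S+I)$ satisfies
$0\le p\le C\eps$. Equation \eqref{eq:I} reads $\partial_tI=L_\theta I-pI$, so
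comparison gives $e^{-C\eps t}i_\theta\le I/\eps\le i_\theta\le C$. Also
$\beta\F(S,I)=(\beta-p)I$. The rescaled prevalence and incidence are therefore
within $C\eps$ of $i_\theta$ and $\beta i_\theta$ in $L^\infty(Q_T)$. Multiply by
$w$ and apply $\mathcal O$.
\end{proof}

\subsection{Spectral form of the counts}

Let $0=\nu_0<\nu_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$. We use
Weyl's law with remainder \cite{Courant,NS}: for every $\eta>0$, the number of
$\nu_k\le\xi^2$ is $c_\Omega\xi^d+O(\xi^{d-1+\eta})$, where $c_\Omega>0$. In
particular,
\begin{equation}\label{eq:weyl}
 \sqrt{\nu_k}=(k/c_\Omega)^{1/d}+O(k^{1/20}).
\end{equation}

\begin{lemma}\label{lem:spectral}
For every $\theta\in\Theta$ we have $m_\theta(t)=\sum_{k\ge1}a_ke^{\lambda_kt}$,
where
\[
 |\lambda_1|\le C,\qquad a_1\ge c,\qquad\sum_k|a_k|\le C,\qquad
 \lambda_1-\lambda_k\ge ck^{2/d}\quad(k\ge2).
\]
\end{lemma}

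\begin{proof}
The coefficients are $a_k=\ip{\widetilde w}{\phi_k}\ip{i_0}{\phi_k}$, and the
Cauchy--Schwarz inequality bounds $\sum|a_k|$. By
\cite[Proposition~5.9 and Appendix~A]{Duong}, the inequalities $\min\phi_1\ge c$
and $\lambda_1-\lambda_2\ge c$ hold uniformly under the coefficient bounds. The
first gives $a_1\ge c$. The min--max principle gives
$|\lambda_k+d_I\nu_{k-1}|\le\|q\|_\infty$. Hence $|\lambda_1|\le C$ and
$\lambda_1-\lambda_k\ge\max\{c,\underline d\nu_{k-1}-C\}$ for $k\ge2$. Now use
\eqref{eq:weyl}.
\end{proof}

\section{The Bayesian inverse problem at small noise}\label{sec:bayes}

\subsection{Posteriors and prior averages}

For $g\in\HH$, let $P_g$ be the law of $g+\sigma\mathbb W$, realized through its
coordinates in an orthonormal basis, and let $E_g$ be its expectation. Its
density with respect to $P_0$ is
\[
 p_g(Y)=\exp\bigl(\sigma^{-2}\ip gY-\tfrac12\sigma^{-2}\|g\|^2\bigr).
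\]
Defining $\ip gY$ as the limit of its partial sums, and as zero when there is no
limit, makes $p_g(Y)$ jointly measurable. A bounded Borel map $\G:\Theta\to\HH$
defines, for almost every $Y$, the posterior
\[
 \frac{\mathrm d\mu^Y}{\mathrm d\mu_0}(\theta)
   =\frac{p_{\G(\theta)}(Y)}{\overline p(Y)},\qquad
 \overline p=\int_\Theta p_{\G(\theta)}\dd\mu_0(\theta).
\]
We write $\overline\E$ for expectation when $\theta\sim\mu_0$ and
$Y\mid\theta\sim P_{\G(\theta)}$. Under this joint law, $\mu^Y$ is the
conditional law of $\theta$. A subscript on $\mu^Y$ or $\overline\E$ indicates
which map is used.

\begin{lemma}\label{lem:transfer}
Let $X=X(Y)\ge0$ be bounded, with $\overline\E e^X\le3$. For $g\in\HH$ and $r>0$,
\[
 E_gX\le\log3+\frac{r^2}{2\sigma^2}+\log\frac1{\mu_0(\|\G-g\|\le r)} .
\]
\end{lemma}

\begin{proof}
Suppose that $B=\{\|\G-g\|\le r\}$ has positive prior mass. Jensen's inequality
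gives both
\[
 E_g\Bigl[X-\log\frac{p_g}{\overline p}\Bigr]\le\log\overline\E e^X
 \qquad\text{and}\qquad
 \log\overline p\ge\log\mu_0(B)+\frac1{\mu_0(B)}\int_B\log p_{\G(\theta)}\dd\mu_0 .
\]
Combine these with $E_g\log(p_g/p_h)=\|g-h\|^2/(2\sigma^2)$.
\end{proof}

\subsection{Approximation of posterior measures}

We normalize the Hellinger distance by
$d_\Hell(\mu,\mu')^2=1-\int\sqrt{\mathrm d\mu\,\mathrm d\mu'}$. To apply
Lemma~\ref{lem:transfer} to this distance, we need an exponential moment.

\begin{theorem}\label{thm:moment}
Let $\G_1,\G_2:\Theta\to\HH$ be bounded Borel maps with
$\sup_\Theta\|\G_1-\G_2\|\le\eta\sigma$, where $\eta>0$. There is an absolute
constant $c>0$ such that
\[
 \overline\E_1\exp\bigl(c\,\eta^{-2}d_\Hell(\mu_1^Y,\mu_2^Y)^2\bigr)\le2 .
\]
\end{theorem}

\begin{proof}
Put $\ell=\log(p_{\G_2(\theta)}/p_{\G_1(\theta)})$, $f=e^{\ell/2}$, and
$D=d_\Hell(\mu_1^Y,\mu_2^Y)$. Then $\mu_2^Y$ is proportional to $f^2\mu_1^Y$.
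With the inner product of $L^2(\mu_1^Y)$,
\begin{equation}\label{eq:angle}
 D^2=1-\frac{\ip1f}{\|f\|}\le1-\frac{\ip1f^2}{\|f\|^2}
 =\min_{s\in\R}\|1-sf\|^2\le\int(1-e^{\ell/2})^2\dd\mu_1^Y .
\end{equation}
Conditional Jensen's inequality gives
$\overline\E_1D^{2k}\le\overline\E_1|1-e^{\ell/2}|^{2k}$ for integers $k\ge1$.
Given $\theta$, the variable $\ell$ has the law of $b\xi-b^2/2$, where $\xi$ is
standard normal and $0\le b\le\eta$. If $k\eta^2\le1$, then
$|1-e^{\ell/2}|\le\eta(1+|\xi|)e^{\eta|\xi|/2}$, and hence
\[
 \overline\E_1D^{2k}
 \le\eta^{2k}\bigl(\E(1+|\xi|)^{4k}\bigr)^{1/2}
        \bigl(2e^{2k^2\eta^2}\bigr)^{1/2}\le(Ck\eta^2)^k
\]
with an absolute $C\ge1$. If $k\eta^2>1$, the last bound holds because $D\le1$.
Sum the exponential series, using $k^k\le e^kk!$.
\end{proof}

\section{Low-prevalence asymptotics and identifiability of the threshold}
\label{sec:low}

\subsection{Posterior limits at every noise level}

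The prior enters the estimates at a fixed parameter through the radius
$\varrho=\varrho_\sigma(\theta^\dagger)$ defined by
\begin{equation}\label{eq:rho}
 \varrho^2=\sigma^2+\inf_{r>0}\Bigl\{r^2+\sigma^2\log
   \frac1{\mu_0(\|\G_\lin-\G_\lin(\theta^\dagger)\|\le r)}\Bigr\}.
\end{equation}
We always have $\sigma\le\varrho\le\sigma+C$. If $\theta^\dagger$ lies in the
support of $\mu_0$, then $\varrho\to0$ as $\sigma\to0$. If small balls of radius
$r$ about $\theta^\dagger$ have mass at least $r^p$, then
$\varrho=O(\sigma\sqrt{\log(1/\sigma)})$. If they have mass at least
$\exp(-r^{-p})$, then $\varrho=O(\sigma^{2/(2+p)})$.

Let $\bullet\in\{\eps,\lin\}$. By Lemma~\ref{lem:linear}, the set in
\eqref{eq:rho} is contained in
$\{\|\G_\bullet-\G_\eps(\theta^\dagger)\|\le r+C\eps\}$. Thus
Lemma~\ref{lem:transfer} gives, for bounded $X\ge0$,
\begin{equation}\label{eq:transfer}
 \overline\E_\bullet e^X\le3\quad\Longrightarrow\quad
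 \E_{\theta^\dagger}X\le C(\eps+\varrho)^2/\sigma^2 .
\end{equation}

\begin{theorem}[Low-prevalence limit]\label{thm:limit}
Let $D(Y)=d_\Hell(\mu_\eps^Y,\mu_\lin^Y)$. For every prior, $0<\eps\le1$, and
$\sigma>0$,
\begin{align}
 \overline\E_\eps\exp\bigl(c\,\sigma^2D^2/\eps^2\bigr)&\le2,\label{eq:lim-a}\\
 \bigl(\E_{\theta^\dagger}D^2\bigr)^{1/2}
   &\le C\,\frac\eps\sigma\cdot\frac{\varrho_\sigma(\theta^\dagger)}\sigma
   \qquad\text{for every }\theta^\dagger\in\Theta.\label{eq:lim-b}
\end{align}
If $\HH$ is finite dimensional, then also
\begin{equation}\label{eq:lim-c}
 D(y)\le C\eps(1+\|y\|)/\sigma^2\qquad\text{for every }y\in\HH .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:moment} with $\eta=C\eps/\sigma$ gives \eqref{eq:lim-a}. If
$\eps\le\sigma$, then $\eps+\varrho\le2\varrho$, and \eqref{eq:transfer} with
$X=c\sigma^2D^2/\eps^2$ gives \eqref{eq:lim-b}. If $\eps>\sigma$, then
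\eqref{eq:lim-b} follows from $D\le1$. In finite dimension,
Lemma~\ref{lem:linear} bounds $|\ell|$ in \eqref{eq:angle} by
$b=C\eps(1+\|y\|)/\sigma^2$. Therefore $D\le\min\{1,e^{b/2}-1\}\le b$.
\end{proof}

The case $\sigma=1$ of \eqref{eq:lim-c} contains
\cite[Theorem~5.3 and Corollary~5.5]{Duong}. Estimate \eqref{eq:lim-a} extends
the convergence to the whole range $\eps=o(\sigma)$. The next example shows that
this range is the largest possible and that the factor $\varrho/\sigma$ cannot be
dropped.

\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{ass:overlap}, there are a scalar prevalence observation, a
two-point prior, and parameters $\theta_r^\dagger$, $0\le r\le r_0$, with the
following properties. The parameter $\theta_0^\dagger$ is an atom of the prior,
$\varrho_\sigma(\theta_r^\dagger)$ is comparable to $r+\sigma$, and for all
$\eps$ and $\sigma$,
\[
 \bigl(\E_{\theta_r^\dagger}D^2\bigr)^{1/2}
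 \ge c\min\bigl\{1,\eps\varrho_\sigma(\theta_r^\dagger)/\sigma^2\bigr\},
 \qquad D(2)\ge c\min\{1,\eps/\sigma^2\}.
\]
\end{proposition}

\begin{proof}
Observe the spatial mean of the prevalence at time $T$. Let $\theta(b,r)$ have
$\beta=b$, $\gamma=b-r$, $S_0=s_*$, $i_0=w=1$, and fixed diffusivities. Then
\eqref{eq:I} is a logistic equation, and
\[
 \G_\eps(\theta(b,r))
 =\Bigl(e^{-rT}+\frac{\eps b}{s_*+\eps}\int_0^Te^{-rs}\dd s\Bigr)^{-1},
 \qquad\G_\lin(\theta(b,r))=e^{rT}.
\]
Choose $b_1<b_2$ in $\mathcal J$ and $r_0>0$ with $b_1-r_0\in\mathcal J$. Let the
prior be uniform on $\theta(b_1,0)$ and $\theta(b_2,0)$, and put
$\theta_r^\dagger=\theta(b_1,r)$. Then $\varrho^2=\sigma^2+(e^{rT}-1)^2$, and
$\mu_\lin^Y$ equals the prior.

With $g_j=\G_\eps(\theta(b_j,0))\le1$, we have $g_1-g_2\ge c\eps$ and
$\G_\eps(\theta_r^\dagger)-g_1\ge cr$. The log-odds of $\mu_\eps^Y$ are
$(g_1-g_2)(Y-\frac12(g_1+g_2))/\sigma^2$. They are at least
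$c\eps(r+\sigma)/\sigma^2$ on the event $\{\mathbb W\ge1\}$, and at least
$c\eps/\sigma^2$ at $Y=2$. A two-point law with log-odds $x\ge0$ has Hellinger
distance at least $c\min\{1,x\}$ from the uniform law.
\end{proof}

\subsection{From a count record to the persistence threshold}

We compare two parameters by cancelling the transients of both records. Neither
spectrum has to be known, and no separation of the higher eigenvalues is needed.

\begin{theorem}[Stability of the threshold]\label{thm:stability}
There are $\alpha,C>0$ such that, for prevalence or incidence records,
\[
 |\lambda_*(\theta)-\lambda_*(\theta')|
 \le C\omega_\alpha\bigl(\|\MM_\theta-\MM_{\theta'}\|_\infty\bigr)
 \qquad\text{for all }\theta,\theta'\in\Theta .
\]
\end{theorem}

\begin{proof}
Primes refer to $\theta'$. We may assume that $\Lambda=\lambda_1-\lambda_1'\ge0$.
Since $\Lambda\le C$, it is enough to prove $\Lambda\le C\omega_\alpha(\delta)$
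when $\|\MM_\theta-\MM_{\theta'}\|_\infty\le\delta$ and $\delta>0$ is small.
Arrange the numbers $\lambda_1-\lambda_j$ and $\lambda_1-\lambda_j'$, $j\ge2$, in
one nondecreasing sequence $(\kappa_k)_{k\ge1}$, keeping repetitions. By
Lemma~\ref{lem:spectral}, $\kappa_k\ge c_0k^{2/d}$ for some $c_0>0$, and
\[
 f(z):=e^{-\lambda_1z}\bigl(m_\theta(z)-m_{\theta'}(z)\bigr)
 =a_1-a_1'e^{-\Lambda z}+\sum_{k\ge1}b_ke^{-\kappa_kz},\qquad\sum_k|b_k|\le C .
\]
The function $f$ is holomorphic and bounded by $C$ on $\operatorname{Re}z>0$. Put
$u=f'+\Lambda f$ and
\[
 P_N(x)=\prod_{k=1}^N(1+x/\kappa_k)=\sum_jp_{N,j}x^j,\qquad p_{N,j}\ge0 .
\]
Termwise differentiation gives
\begin{equation}\label{eq:annihilate}
 P_N(\partial)u(t)=a_1\Lambda+R_N(t),\qquad
 R_N(t)=\sum_{k>N}b_k(\Lambda-\kappa_k)P_N(-\kappa_k)e^{-\kappa_kt}.
\end{equation}
Let $t_1=(t_0+T)/2>0$.

Suppose first that $d=1$. Comparison with
$\prod_k(1+x/(c_0k^2))=\sum_j(\pi^2x/c_0)^j/(2j+1)!$ yields
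$p_{N,j}\le C^j/(2j+1)!$ and $|P_N(-x)|\le e^{C\sqrt x}$ for $x\ge0$. Thus
$R_N\to0$ uniformly on $[t_1,T]$. Choose a Gevrey function $\chi$ supported in
$[t_1,T]$, with $\int\chi=1$ and $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^{3/2}$.
The function $h_N=e^{-\lambda_1t}(\Lambda-\partial)P_N(-\partial)\chi$ satisfies
\[
 \|h_N'\|_\infty\le\sum_{j\ge0}\frac{C^{j+1}((j+2)!)^{3/2}}{(2j+1)!}\le C
\]
uniformly in $N$. Integrating \eqref{eq:annihilate} against $\chi$ and by parts,
we find
\[
 a_1\Lambda+\int\chi R_N\dd t=\int h_N(m_\theta-m_{\theta'})\dd t
 =-\int h_N'(\MM_\theta-\MM_{\theta'})\dd t\le C\delta .
\]
Let $N\to\infty$ and use $a_1\ge c$.

Now let $d\in\{2,3\}$. We first continue the smallness of $f$ to later times. Let
$F(z)=\int_{t_1}^zf$. Integration by parts gives $|F|\le C\delta$ on $[t_1,T]$,
and $g=F/(1+z)$ is bounded by $C$ on the right half-plane. Map the half-plane to
the unit disc by $\zeta=(z-1)/(z+1)$. The image of $[t_1,T]$ is a fixed slit. Its
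harmonic measure in the slit disc, extended by one on the slit, is continuous and
positive. The two-constants theorem \cite[Section~4.3]{Ransford} therefore gives
$|g|\le C\delta^c$ for $|\zeta|\le1/2$. Hadamard's three-circles theorem then
gives $|g|\le C\delta^{c(1-|\zeta|^2)}$ on the whole disc.

If $\tau\ge1$ and $|z-\tau|\le\tau/2$, then
$1-|\zeta|^2=4\operatorname{Re}z/|1+z|^2\ge8/(25\tau)$, so
$|F(z)|\le C\tau\delta^{c/\tau}$. Cauchy's estimates give
$|u|\le C\delta^{c/\tau}$ for $|z-\tau|\le\tau/4$, and then
$|u^{(j)}(\tau)|\le Cj!\,(4/\tau)^j\delta^{c/\tau}$. Since
$j!=\int_0^\infty s^je^{-s}\dd s$, it follows that
\begin{equation}\label{eq:cauchy}
 |P_N(\partial)u(\tau)|\le C\delta^{c/\tau}\int_0^\infty e^{-s}P_N(4s/\tau)\dd s .
\end{equation}

For $x\ge0$ and $k\le N$,
\[
 1+\frac x{\kappa_k}\le\Bigl(1+\frac{N^{2/d}}{\kappa_k}\Bigr)
 \Bigl(1+\frac x{N^{2/d}}\Bigr)\le C(N/k)^{2/d}e^{x/N^{2/d}} .
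\]
Multiplying and using $N^N\le e^NN!$, we obtain
$P_N(x)\le\exp(C_1N+N^{1-2/d}x)$. Choose
\[
 \tau=AN^{1-2/d},\qquad A=\max\{8,\,2(C_1+1)/c_0\}.
\]
Then $\tau\ge8$ and $|P_N(-x)|\le P_N(x)\le\exp(C_1N+\tau x/8)$. The integral in
\eqref{eq:cauchy} is at most $2e^{C_1N}$. Moreover,
$|\Lambda-\kappa_k|\le Ce^{\tau\kappa_k/8}$, and $\tau\kappa_k\ge Ac_0N$ for
$k>N$. Hence $|R_N(\tau)|\le Ce^{C_1N-Ac_0N/2}\le Ce^{-N}$. By
\eqref{eq:annihilate},
\[
 \Lambda\le C\exp\Bigl(C_1N-\frac{c\log(1/\delta)}{AN^{1-2/d}}\Bigr)+Ce^{-N}.
\]
Take $N=\lfloor\alpha(\log(1/\delta))^{d/(2d-2)}\rfloor$, with $\alpha$ so small
that the first exponent is at most $-N$. Then $\Lambda\le Ce^{-N}$. The power
$d/(2d-2)$ equals $1$ for $d=2$ and $3/4$ for $d=3$, which proves the claim.
\end{proof}

From now on $\alpha$ denotes the constant in Theorem~\ref{thm:stability}. By the
proof of Lemma~\ref{lem:linear}, we can fix $C_0$ such that the rescaled
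nonlinear cumulative count is within $C_0\eps$ of $\MM_\theta$ for every
$\theta$.

\begin{corollary}\label{cor:bracket}
Suppose that a function $Z$ differs from the rescaled nonlinear cumulative count
of $\theta^\dagger$ by at most $\delta$ on $[t_0,T]$. Then the set
\[
 \{\lambda_*(\theta):\ \theta\in\Theta,\
      \|Z-\MM_\theta\|_\infty\le C_0\eps+\delta\}
\]
contains $\lambda_*(\theta^\dagger)$ and has diameter at most
$C\omega_\alpha(\eps+\delta)$.
\end{corollary}

\begin{proof}
The parameter $\theta^\dagger$ satisfies the constraint. Any two parameters that
satisfy it have $\|\MM_\theta-\MM_{\theta'}\|_\infty\le2(C_0\eps+\delta)$, and
Theorem~\ref{thm:stability} applies.
\end{proof}

\section{Posterior contraction for the epidemic threshold}\label{sec:threshold}

\subsection{Rates and persistence probabilities}

Write $\lambda^\dagger=\lambda_*(\theta^\dagger)$. In the next theorem the data
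come from the nonlinear model \eqref{eq:data}, whichever likelihood is used for
inference.

\begin{theorem}[Contraction]\label{thm:contraction}
Suppose that the data contain a count record. There is $C_*<\infty$ such that the
following holds for every prior, $0<\eps\le1$, $\sigma>0$, and $x\ge1$. On average
over the prior,
\begin{equation}\label{eq:con-a}
 \int\E_{\theta^\dagger}\,\mu_\eps^Y\bigl(|\lambda_*-\lambda^\dagger|
   >C_*\omega_\alpha(\eps+x\sigma)\bigr)\dd\mu_0(\theta^\dagger)
 \le4e^{-x^2/(2T)} .
\end{equation}
For every $\theta^\dagger\in\Theta$ and $\bullet\in\{\eps,\lin\}$,
\begin{equation}\label{eq:con-b}
 \E_{\theta^\dagger}\,\mu_\bullet^Y\bigl(|\lambda_*-\lambda^\dagger|
   >C_*\omega_\alpha(x(\eps+\varrho))\bigr)\le C/x^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $Z(t)=\ip{\mathbf1_{(t_0,t)}}{Y}$ be the continuous version of the observed
cumulative count. Its noise is $\sigma$ times a Brownian motion started at time
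$t_0$. For $u\ge1$, put $s=u^2/(2T)$ and
\[
 B(Y)=\{\theta:\|Z-\MM_\theta\|_\infty>C_0\eps+u\sigma\}.
\]
The reflection principle gives
$P_{\G_\bullet(\theta)}(\theta\in B(Y))\le2e^{-s}$ for every $\theta$ and both
models. Integrating over the prior and conditioning on $Y$, we obtain
\begin{equation}\label{eq:bad}
 \overline\E_\bullet\,\mu_\bullet^Y(B(Y))\le2e^{-s}.
\end{equation}
Theorem~\ref{thm:stability}, applied to pairs of parameters outside $B(Y)$, gives
\begin{equation}\label{eq:split}
 \mu_\bullet^Y\bigl(|\lambda_*-\lambda^\dagger|>C\omega_\alpha(\eps+u\sigma)\bigr)
 \le\mu_\bullet^Y(B(Y))+\mathbf1\{\theta^\dagger\in B(Y)\}.
\end{equation}
The choice $u=x$ proves \eqref{eq:con-a}.

For \eqref{eq:con-b}, let $X=s\,\mu_\bullet^Y(B(Y))$. Since $e^{sp}\le1+e^sp$ for
$0\le p\le1$, estimate \eqref{eq:bad} implies $\overline\E_\bullet e^X\le3$. By
\eqref{eq:transfer}, the $\E_{\theta^\dagger}$-expectation of \eqref{eq:split} is
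at most $C(\eps+\varrho)^2/(\sigma u)^2+2e^{-s}$. Take
$u=x(\eps+\varrho)/\sigma\ge x$, and note that
$\eps+u\sigma\le2x(\eps+\varrho)$.
\end{proof}

\begin{corollary}\label{cor:persistence}
Suppose that the data contain a count record, and let $\delta>0$ satisfy
$C_*\omega_\alpha(\delta)<|\lambda^\dagger|$. For $\bullet\in\{\eps,\lin\}$,
\[
 \E_{\theta^\dagger}\bigl|\mu_\bullet^Y(\Rzero>1)
   -\mathbf1\{\Rzero(\theta^\dagger)>1\}\bigr|\le C(\eps+\varrho)^2/\delta^2 .
\]
In particular, if $\theta^\dagger$ is in the support of $\mu_0$ and
$\Rzero(\theta^\dagger)\ne1$, the left side tends to zero as $\eps,\sigma\to0$ at
any relative speed.
\end{corollary}

\begin{proof}
A parameter on the other side of the threshold has
$|\lambda_*-\lambda^\dagger|\ge|\lambda^\dagger|$. Apply \eqref{eq:con-b} with
$x=\delta/(\eps+\varrho)$. If this number is less than one, the bound is trivial.
\end{proof}

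\subsection{Optimality of the rates}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{ass:overlap} hold, and let the data consist of one prevalence
or incidence record. There is $\alpha'>0$, with $\alpha'<1$ if $d=2$, such that
for every sufficiently small $\sigma$ there are $\theta^\pm\in\Theta$ with
\begin{equation}\label{eq:pair}
 \lambda_*(\theta^+)=-\lambda_*(\theta^-)\ge\omega_{\alpha'}(\sigma),\qquad
 \sup_{0\le t\le T}|m_{\theta^+}(t)-m_{\theta^-}(t)|\le C\sigma .
\end{equation}
The two parameters have $w=1$, $S_0=s_*$, and the same diffusivities. For an
incidence record they also have $i_0=1$.

If $\eps\le\sigma$, every test for persistence errs with probability at least $c$
at one of $\theta^\pm$. For the uniform prior on these points,
$\varrho_\sigma(\theta^\pm)\le2\sigma$ and
$\E_{\theta^\pm}\mu_\eps^Y(\{\theta^\mp\})\ge c$.
\end{theorem}

\begin{proof}
Fix $b\in\mathcal J$ and the diffusivities. For $d=1$, take $i_0=1$, $\beta=b$,
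and $\gamma=b\mp\sigma$. This gives \eqref{eq:pair}.

For $d\in\{2,3\}$, let $K$ be a large integer and $M=K^7$.
Proposition~\ref{prop:potential} provides a potential $\widetilde q$ with
$\|\widetilde q\|_\infty\le1/M$. The operator
$\widetilde L=d_I\Delta+\widetilde q$ has eigenvalues $-\kappa_k$ and orthonormal
eigenfunctions $\psi_k$, $k\ge0$, with $\kappa_0=0$ and $\psi_0>0$. For $k\le M$
they satisfy $\|\psi_k\|_\infty\le M^C$ and $|\ip1{\psi_k}|\ge M^{-C}$. By
min--max, $\kappa_1\ge c$. Proposition~\ref{prop:sum} provides numbers $u_k$ such
that
\begin{equation}\label{eq:F}
 F(t)=1-\sum_{k=1}^Mu_ke^{-\kappa_kt},\qquad
 \sum_{k=1}^M|u_k|\le e^{C_2K^d},\qquad\sup_{[0,T]}|F|\le e^{-c_2K^{2d-2}} .
\end{equation}
Set $\delta=e^{-(C_2+1)K^d}$ and $v_k=2\delta u_k/(\kappa_k-2\delta)$, so that
$\sum|v_k|\le Ce^{-K^d}$. With $h=|\Omega|^{1/2}\psi_0$, define
\[
 h^+=h+\ip1h\sum_{k=1}^M\frac{v_k\psi_k}{\ip1{\psi_k}},\qquad
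 h^-=\Bigl(1+\sum_{k=1}^Mv_k\Bigr)h,\qquad q^\pm=\widetilde q\pm\delta .
\]
The equation $-d_I\Delta h=\widetilde qh$, Neumann regularity, and the embedding
$H^2\subset C(\overline\Omega)$ show that $h$ is uniformly within $C/M$ of its
mean. Its normalization then gives $h\to1$ uniformly as $K\to\infty$. Since
$M^Ce^{-K^d}\to0$, we also have $h^\pm\to1$ uniformly.

The operators $L^\pm=\widetilde L\pm\delta$ have principal eigenvalues
$\pm\delta$. The functions $n^\pm(t)=\ip1{e^{tL^\pm}h^\pm}$ satisfy
\[
 \frac{n^+(t)-n^-(t)}{\ip1h\,e^{\delta t}}
 =1-e^{-2\delta t}+\sum_{k=1}^Mv_k\bigl(e^{-\kappa_kt}-e^{-2\delta t}\bigr)
 =2\delta\int_0^te^{-2\delta(t-s)}F(s)\dd s .
\]
Therefore $|n^+-n^-|\le C\delta e^{-c_2K^{2d-2}}$ on $[0,T]$.

For a prevalence record, take $i_0=h^\pm$, $\beta=b$, and $\gamma=b-q^\pm$. Then
$m_{\theta^\pm}=n^\pm$. For an incidence record, take $i_0=1$, $\beta=bh^\pm$,
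and $\gamma=\beta-q^\pm$. Then $m_{\theta^\pm}=bn^\pm$ by self-adjointness. In
both cases $\theta^\pm\in\Theta$ for large $K$.

Let $K$ be the least integer with $\delta e^{-c_2K^{2d-2}}\le\sigma$. If $d=2$,
then $(C_2+1+c_2)(K-1)^2<\log(1/\sigma)$. For any fixed $\alpha'$ strictly
between $(C_2+1)/(C_2+1+c_2)$ and $1$, this gives $\delta\ge\sigma^{\alpha'}$ for
small $\sigma$. If $d=3$, then $K^4\le C\log(1/\sigma)$, so
$\delta\ge\exp(-\alpha'\log^{3/4}(1/\sigma))$ for some $\alpha'$. This proves
\eqref{eq:pair}.

When $\eps\le\sigma$, Lemma~\ref{lem:linear} gives
$\|\G_\eps(\theta^+)-\G_\eps(\theta^-)\|\le C\sigma$. Under either parameter the
log-likelihood ratio is Gaussian with bounded mean and variance. It therefore
lies in a fixed bounded interval with probability at least $1/2$. On that event
the two densities are comparable, which gives the claims about tests and
posterior mass. Finally, $\varrho^2\le\sigma^2(1+\log2)$.
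\end{proof}

An error of order $\eps$ in $\lambda_*$ is unavoidable for any observation
operator, even without noise.

\begin{proposition}\label{prop:floor}
Let Assumption~\ref{ass:overlap} hold. For every small $\eps$ there are
$\theta,\theta'\in\Theta$ with identical prevalence and incidence fields, $w=1$,
and $|\lambda_*(\theta)-\lambda_*(\theta')|\ge c\eps$.
\end{proposition}

\begin{proof}
For $b\in\mathcal J$ and $s\in\{s_*,s^*\}$, take $S_0=s$, $i_0=w=1$, $\gamma=b$,
and $\beta=b(1+\eps/s)$. The solution is the equilibrium $(s,\eps)$. Its
prevalence is $\eps$ and its incidence is $b\eps$, while $\lambda_*=b\eps/s$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The linearized likelihood has two ranges of validity. On average over the prior,
it reproduces the full posterior when $\eps=o(\sigma)$, and
Proposition~\ref{prop:sharp} shows that it can fail to do so otherwise. For
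deciding persistence it remains consistent whenever $\eps$ and $\sigma$ tend to
zero. The weight $w$ may be coupled to the rates under the prior. The choice
$w=r\gamma$ thus covers the reported transitions from $I$ to $S$ proposed at the
end of \cite{Duong}, with an unknown reporting fraction $r(x)$.

On an interval, Corollary~\ref{cor:bracket}, Theorem~\ref{thm:lower}, and
Proposition~\ref{prop:floor} show that the optimal worst-case error for
$\lambda_*$ from one count record has order $\eps+\sigma$. In the plane it lies
between two positive powers of $\eps+\sigma$. In three dimensions no power of
$\sigma$ is attainable when $\eps\le\sigma$. For incidence data, the losses in
dimensions two and three occur even when only $\beta$ and $\gamma$ are unknown.

\medskip
\noindent\textbf{Concluding remarks.}\enspace
We have not determined the best $\alpha$ in \eqref{eq:omega}. For $d=3$ and
$\sigma$ much smaller than $\eps$, a gap remains between the upper bound
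$\omega_\alpha(\eps)$ and the lower bound $c\eps$. For $d\ge2$, the lower bound
for prevalence records uses uncertainty in $i_0$, and we do not know whether it
holds when $i_0$ is given. Our bracket uses a record over a time interval, whereas
the brackets of \cite{Duong} need only two times. Its constants have not been
evaluated numerically.

\appendix
\section{A potential with separated and observable modes}\label{app:potential}

A count cannot distinguish modes with equal eigenvalues, and it does not see
modes with zero mean. We remove both degeneracies by a small potential. We use
Minami's estimate \cite{Minami} in the version for a general background operator
\cite{CGK}. If $B$ is a real symmetric $n\times n$ matrix and $v_1,\dots,v_n$ are
independent and uniform on $[0,\eta]$, then for every interval $J$,
\begin{equation}\label{eq:minami}
 \Pp\bigl(B+\operatorname{diag}v\text{ has at least two eigenvalues in }J\bigr)
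 \le(\pi n|J|/\eta)^2 .
\end{equation}
Eigenvalues are counted with multiplicity.

\begin{proposition}\label{prop:potential}
Fix $d_I\in[\underline d,\overline d]$. For every large integer $M$ there is
$\widetilde q\in C(\overline\Omega)$, with $\|\widetilde q\|_\infty\le1/M$, such
that the Neumann eigenvalues $\kappa_0\le\kappa_1\le\cdots$ and orthonormal
eigenfunctions $\psi_k$ of $-d_I\Delta-\widetilde q$ satisfy $\kappa_0=0$ and
\[
 \kappa_{k+1}-\kappa_k\ge M^{-C},\qquad|\ip1{\psi_k}|\ge M^{-C},\qquad
 \|\psi_k\|_\infty\le M^C\qquad(0\le k\le M).
\]
\end{proposition}

\begin{proof}
Let $A=-d_I\Delta$ with Neumann conditions. Since $\partial\Omega$ is $C^2$ and
$d\le3$,
\begin{equation}\label{eq:elliptic}
 \|f\|_{C^{1/2}(\overline\Omega)}+\|\nabla f\|_{L^4}\le C\|f\|_{H^2}
 \le C(\|Af\|_{L^2}+\|f\|_{L^2}),\qquad f\in D(A).
\end{equation}

\emph{Step 1. Separation in a finite-dimensional space.}
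By \eqref{eq:weyl}, there is $n\le CM$ with $d_I\nu_n\ge d_I\nu_{M+1}+3$. Let $E$
be spanned by the first $n$ eigenfunctions $e_0,\dots,e_{n-1}$ of $A$. Choose
$x_1,\dots,x_n\in\overline\Omega$ maximizing $|\det(e_i(x_j))|$, and define
$U:E\to\R^n$ by $Uf=(f(x_j))_j$. The maximum is positive, so $U$ is invertible.
By Cramer's rule and maximality, the Lagrange basis of $E$ at these points is
bounded by one. Thus $\|U^{-1}\|^2\le n|\Omega|$, while \eqref{eq:elliptic} gives
$\|U\|\le M^C$.

Let $H_v=A|_E+U^*(\operatorname{diag}v)U$, with $v$ as in \eqref{eq:minami}, and
let $0<s\le\eta$. Suppose that $H_v$ has two eigenvalues in $[y-s,y+s]$. On the
image under $U$ of the span of their eigenvectors, the symmetric matrix
\[
 (U^{-1})^*(H_v-y)U^{-1}=(U^{-1})^*(A|_E-y)U^{-1}+\operatorname{diag}v
\]
has norm at most $s\|U^{-1}\|^2$. It therefore has two eigenvalues of at most
this modulus. For fixed $y$, this has probability at most $M^C(s/\eta)^2$ by
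\eqref{eq:minami}.

The spectrum of $H_v$ lies in the $n$ intervals
$[d_I\nu_i,d_I\nu_i+\eta\|U\|^2]$. Cover them by grids of spacing $s$, with at
most $M^C\eta/s$ points in total. Two eigenvalues at distance at most $s$ lie in
$[y-s,y+s]$ for some grid point $y$. The probability that such a pair exists is
thus at most $M^Cs/\eta$. Set $s=\eta M^{-p_1}$, with a large constant $p_1$
independent of $\eta$. For every $\eta>0$ there is then a $v\in[0,\eta]^n$ for
which all gaps of $H_v$ exceed $s$.

\emph{Step 2. Passage to a continuous potential.}
For small $r>0$, choose continuous $\rho_j$ on $\overline\Omega$, supported within
distance $r$ of $x_j$, with $0\le\rho_j\le Cr^{-d}$ and $\int_\Omega\rho_j=1$.
Put $V=\sum v_j\rho_j$ and $H=A+V$, and let $H_E$ be the compression of $H$ to
$E$. By \eqref{eq:elliptic},
\[
 \|H_E-H_v\|\le\eta M^Cr^{1/2},\qquad\|V\|_\infty\le C\eta Mr^{-d}.
\]
Choose $r=M^{-p_2}$ so that the first bound is at most $s/8$. This choice does
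not depend on $\eta$. Then choose $\eta=M^{-p_3}$ so that
$\|V\|_\infty^2\le s/8$ and $\|V\|_\infty\le1/(4M)$.

For $f=f_1+f_2\in H^1$ with $f_1\in E$ and $f_2\perp E$, we have
$2|\ip{Vf_1}{f_2}|\le\|V\|_\infty^2\|f_1\|^2+\|f_2\|^2$. Hence, as quadratic
forms,
\[
 H\ge(H_E-s/8)\oplus(d_I\nu_n-2).
\]
The first $M+2$ eigenvalues of $H_E$ are at most
$d_I\nu_{M+1}+1\le d_I\nu_n-2$. By min--max, they are within $s/8$ of those of
$H$. The first $M+2$ eigenvalues of $H$ therefore have gaps at least $s/2$, where
$s=M^{-p_1-p_3}$.

\emph{Step 3. Nonzero means.}
Let $(\kappa,\psi)$ be the normalized eigenpair of $H$ with index $k\le M$. Let
$R$ be the inverse of $H-\kappa$ on $\psi^\perp$, extended by $R\psi=0$, so that
$\|R\|\le2/s$. Put $b_k=\ip1\psi$ and $g_k=\psi\,R1$. By \eqref{eq:elliptic},
$g_k$ is continuous, and $\|\psi\|_\infty$, $\|\nabla\psi\|_{L^4}$, and
$\|g_k\|_\infty$ are at most $M^C$.

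If $\|W\|_\infty\le cs$, expansion of the Riesz projection on the circle of radius
$s/4$ about $\kappa$ \cite[Chapters~II and~VII]{Kato} shows that $H+W$ has a
normalized $k$th eigenfunction $\psi-R(W\psi)+O(\|W\|_\infty^2/s^2)$, with the
error measured in $L^2$. Its integral is
\begin{equation}\label{eq:mean}
 X_k+O(\|W\|_\infty^2/s^2),\qquad X_k=b_k-\ip W{g_k}.
\end{equation}
We claim that $b_k$ and $g_k$ cannot both be very small. As $H^2$ is an algebra,
$\psi^4\in D(A)$, and
$(H-\kappa)\psi^4=3(\kappa-V)\psi^4-12d_I\psi^2|\nabla\psi|^2$. Pairing with $R1$
and using $(H-\kappa)R1=1-b_k\psi$, we get
\[
 \int_\Omega\psi^4\dd x-b_k\int_\Omega\psi^5\dd x
 =\bigl\langle g_k,\,3(\kappa-V)\psi^3-12d_I\psi|\nabla\psi|^2\bigr\rangle .
\]
Since $\int\psi^4\ge1/|\Omega|$, there is a constant $p$ with
$\max\{|b_k|,\|g_k\|_{L^2}\}\ge M^{-p}$ for all $k\le M$.

Take $W=\sum_{k=0}^M\xi_kg_k$, with independent $\xi_k$ uniform on
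$[-\tau,\tau]$, where $\tau=M^{-p_4}$ and $p_4$ is large. Then
$\|W\|_\infty\le M^C\tau$, with $C$ independent of $p_4$. If
$\|g_k\|_{L^2}<M^{-p}$, then $|X_k|\ge M^{-p}/2$. Otherwise the coefficient of
$\xi_k$ in $X_k$ has modulus at least $M^{-2p}$, and
$\Pp(|X_k|\le\tau M^{-2p-2})\le M^{-2}$. A union bound gives a realization with
$|X_k|\ge\tau M^{-2p-2}$ for all $k\le M$. For large $p_4$, the error in
\eqref{eq:mean} is at most half of this bound, and
$\|W\|_\infty\le\min\{s/8,1/(4M)\}$. The first $M+2$ eigenvalues of $H+W$ then
have gaps at least $s/4$.

Let $y_0$ be the lowest eigenvalue of $H+W$. Since
$|y_0|\le\|V+W\|_\infty\le1/(2M)$, the potential $\widetilde q=y_0-V-W$ has the
required properties. The bound on $\|\psi_k\|_\infty$ follows from
\eqref{eq:elliptic}.
\end{proof}

\section{Approximation of a constant by decaying modes}\label{app:sums}

\begin{lemma}\label{lem:product}
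Fix $p>0$, and let $r$ be a sufficiently large integer. Suppose that $h>0$ and
$y_1,\dots,y_r\in\R$ satisfy $|y_j-y_l|\ge hr^{-p}$ for $j\ne l$, and
$|y_j-y_l|\ge h|j-l|$ for $|j-l|\ge r^{5/6}$. Then
$\prod_{l\ne j}|y_j-y_l|\ge(hr/6)^{r-1}$ for every $j$.
\end{lemma}

\begin{proof}
The product is at least $h^{r-1}(j-1)!\,(r-j)!\,r^{-2(p+1)r^{5/6}}$, and the last
factor is $e^{-o(r)}$. Also
$(j-1)!\,(r-j)!\ge(r-1)!/2^{r-1}\ge((r-1)/(2e))^{r-1}$, and $2e<6$.
\end{proof}

\begin{proposition}\label{prop:sum}
Let $d\in\{2,3\}$, let $K$ be a large integer, and let $\kappa_k$ be given by
Proposition~\ref{prop:potential} with $M=K^7$. There are real numbers
$u_1,\dots,u_M$ satisfying \eqref{eq:F}, with $c_2,C_2>0$ independent of $K$.
\end{proposition}

\begin{proof}
Since $|\kappa_k-d_I\nu_k|\le1$, formula \eqref{eq:weyl} gives, uniformly in $K$,
\begin{equation}\label{eq:freq}
 x_k:=\sqrt{\kappa_k}=bk^{1/d}+O(k^{1/20}),\qquad b>0 .
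\end{equation}
For distinct indices up to $M$, both the $\kappa_k$ and the $x_k$ differ by at
least $K^{-C}$.

Let $d=2$ and $r=K^2$. Let $X$ be a sum of independent exponential variables with
rates $\kappa_1,\dots,\kappa_r$. Partial fractions in its Laplace transform give
\[
 F(t):=\Pp(X\le t)=1-\sum_{k=1}^ru_ke^{-\kappa_kt},\qquad
 u_k=\prod_{l\le r,\ l\ne k}\frac{\kappa_l}{\kappa_l-\kappa_k}.
\]
Set $u_k=0$ for $k>r$. By \eqref{eq:freq}, $\kappa_k=b^2k+O(k^{11/20})$, and
$\kappa_k\le Bk$ for a constant $B\ge1$. Lemma~\ref{lem:product} with $h=b^2/2$
gives $\sum|u_k|\le C^r$. Put $s=\frac r2e^{-2B(T+1)}$, which is at least one for
large $K$. Markov's inequality gives, for $0\le t\le T$,
\[
 0\le F(t)\le e^{sT}\prod_{k\le r}\Bigl(1+\frac s{\kappa_k}\Bigr)^{-1}
 \le\exp\Bigl(sT-\sum_{s\le k\le r}\frac s{2Bk}\Bigr)
 \le\exp\Bigl(sT-\frac s{2B}\log\frac r{2s}\Bigr)=e^{-s}.
\]
This proves \eqref{eq:F} for $d=2$.

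Let $d=3$ and $r=K^3$. We first select interpolation nodes near a given
$\xi\in[0,K^2]$. Put $R=\max\{\xi,K\}$ and
\[
 k_j=\lceil(R/b)^3\rceil+j\lceil R^2/K^2\rceil,\qquad y_j=x_{k_j},\qquad
 1\le j\le r .
\]
The $k_j$ are comparable to $R^3\le K^6$, so $k_j\le M$. The increments of
$bk_j^{1/3}$ lie between $cK^{-2}$ and $CK^{-2}$. The error in \eqref{eq:freq} is
$O(K^{3/10})$, which is small compared with $r^{5/6}K^{-2}=K^{1/2}$. Thus
Lemma~\ref{lem:product} applies with $h=cK^{-2}$. For a constant $B\ge1$
independent of $\xi$, we obtain
\begin{equation}\label{eq:nodes}
 |y_j-\xi|\le BK,\qquad\prod_{l\ne j}|y_j-y_l|\ge(cK)^{r-1}.
\end{equation}

Define $n$ by $\sqrt n=K^2/(e^2B(T+2))$. For a finite signed measure $\pi$ on
$[1,T+1]$ with total variation $\|\pi\|$, let
$\varphi(z)=\int e^{-z^2t}\dd\pi(t)$. We claim that
\begin{equation}\label{eq:sampling}
 \sup_\R|\varphi|\le e^{-n}\|\pi\|+e^{C_2K^3}\max_{1\le k\le M}|\varphi(x_k)| .
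\end{equation}
We may assume that $\sup_\R|\varphi|=1$ and $\|\pi\|\le e^n$. The function
$\varphi$ is even and entire, and $|\varphi(x)|\le e^{n-x^2}$ on $\R$. Hence
$|\varphi(\xi)|=1$ for some $\xi\in[0,\sqrt n]\subset[0,K^2]$. Since
$|\varphi(x+iy)|\le e^{n+(T+1)y^2}$, the three-lines theorem gives
\[
 |\varphi(x+iy)|\le e^{(T+2)\sqrt n\,|y|},\qquad|y|\le\sqrt n .
\]
For large $K$ we have $e^2BK\le\sqrt n$, and Cauchy's estimate with this radius
yields $\sup_\R|\varphi^{(r)}|/r!\le(e^2BK)^{-r}e^r$. Interpolate the real
function $\varphi|_\R$ at $y_1,\dots,y_r$. By \eqref{eq:nodes}, the interpolation
error at $\xi$ is at most $e^{-r}$, and each Lagrange basis polynomial has modulus
at most $C^r$ there. Therefore $1\le rC^r\max_j|\varphi(y_j)|+e^{-r}$, which
proves \eqref{eq:sampling}.

In $C([1,T+1])$, consider the closed convex set of functions
$\sum_{k=1}^Ma_ke^{-\kappa_kt}+g(t)$ with $\sum|a_k|\le e^{C_2K^3}$ and
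$\|g\|_\infty\le e^{-n}$. Its support function at $\pi$ is the right side of
\eqref{eq:sampling}, while $\int1\dd\pi=\varphi(0)$. By the Hahn--Banach theorem,
the set contains the constant one. Replacing $t$ by $t+1$ and setting
$u_k=a_ke^{-\kappa_k}$ gives \eqref{eq:F}, because $n$ is a fixed multiple of
$K^4$.
\end{proof}

\end{document}
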